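# Local estimation of a graphon from replicated graphs: Lower bounds and the optimal number of probes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic blockmodel approximation of Airoldi, Costa and Chan estimates a piecewise Lipschitz graphon from $2T$ graphs that share their unknown vertex labels. It compares vertices locally, and we determine how local any such estimator can be. Up to logarithmic factors, estimating the probability of one missing link with error $\epsilon$ requires reading
$$\min\{\epsilon^{-4}T^{-1/3},\ \epsilon^{-5}T^{-1}\}+\epsilon^{-3}$$
adjacency bits. The lower bound holds for all adaptive procedures and all graph sizes. The matching procedure uses exhaustive search, and it needs about $\epsilon^{-2}$ vertices and Lipschitz pieces of length bounded below. Without adaptivity, replicates save at most a logarithmic factor until $T$ exceeds $1/\epsilon$.

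## 1 Introduction

A graphon is a function $w:[0,1]^2\to[0,1]$ that serves as a non-parametric model of a network. Each of $n$ vertices receives an independent, unobserved label $u_i\sim\mathrm{Uniform}[0,1]$. Given the labels, directed graphs $G_1,\dots,G_{2T}$ have independent entries with
$$\Pr(G_k[i,j]=1\mid u_1,\dots,u_n)=w(u_i,u_j).$$

Airoldi, Costa and Chan (2013) estimate $w$ in this model by a stochastic blockmodel approximation (SBA). They treat the first and last $T$ graphs as independent copies, compare two vertices through their links to $S$ others, and average over blocks of similar vertices. They observe that the comparison is local and that replicates reduce the error in simulations. Their consistency theorem, however, takes $S$ proportional to $n$.

We ask how far locality and replication can be pushed. *How many bits of $G_1,\dots,G_{2T}$ must be read to estimate $w(u_1,u_2)$ with error $\epsilon$, when the link from 1 to 2 is missing?* For piecewise Lipschitz graphons and $n$ above roughly $\epsilon^{-2}$, the answer up to logarithmic factors is
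$$N^*(\epsilon,T)=\min\{\epsilon^{-4}T^{-1/3},\ \epsilon^{-5}T^{-1}\}+\epsilon^{-3}.$$

| Replicates | $1\le T\le\epsilon^{-3/2}$ | $\epsilon^{-3/2}\le T\le\epsilon^{-2}$ | $T\ge\epsilon^{-2}$ |
|---|---|---|---|
| Bits needed | $\epsilon^{-4}T^{-1/3}$ | $\epsilon^{-5}T^{-1}$ | $\epsilon^{-3}$ |

Earlier work on graphons mostly reads the whole data set or a random part of it. The minimax rate of Gao, Lu and Zhou (2015), extended to missing entries by Gao et al. (2016), corresponds to reading about $\epsilon^{-4}$ bits on $\epsilon^{-2}$ vertices. We show that adaptivity cannot improve this for bounded $T$, even for a single link, and that it can when $T$ grows polynomially in $1/\epsilon$. Chandna and Maugis (2020) and Dufour and Olhede (2026) study repeated networks under full observation.

Adaptive queries have been studied for recovering well-separated communities (Mazumdar and Saha, 2017; Basu et al., 2026). The closest lower bound we know is that of Thuot et al. (2024) for active clustering. There each query returns a whole vector, queries can be repeated without limit, and only one side is latent. Here both endpoints are latent and each pair supplies only $2T$ bits.

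Our procedure combines the two-copy device of SBA with a familiar idea from biclustering: grouping the columns makes the rows easier to group (see Even, Giraud and Verzelen, 2025). The lower bound is the main contribution. It expands posterior means in the noise variables, in the spirit of Schramm and Wein (2022). It then controls these expansions under adaptive queries by a self-normalized version of the martingale induction of Girish, Tal and Wu (2021).

## 2 Local blockmodel approximation: Procedure

### 2.1 Assumptions on graphons and probes

Fix $L>0$ and $\delta\in(0,1]$. A graphon belongs to $\mathcal W$ if $[0,1]$ splits into intervals of length at least $\delta$ such that, on each product of two intervals,
$$|w(x,y)-w(x',y')|\le L(|x-x'|+|y-y'|).$$

A *probe* reads one bit $G_k[i,j]$ with $(i,j)\ne(1,2)$. We call $i$ its row and $j$ its column. A *procedure* makes probes, possibly at random and depending on earlier answers, and returns $\widehat w_{12}$. Its errors are
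$$\mathrm{MAE}=\mathbb E|\widehat w_{12}-w(u_1,u_2)|,\qquad \mathrm{MSE}=\mathbb E(\widehat w_{12}-w(u_1,u_2))^2 .$$

### 2.2 Scoring a partition

Let $Y,Y'$ be independent noisy copies of a matrix $P$. A partition of the rows, or of both rows and columns, defines the orthogonal projection $\Pi$ that averages within blocks. The score $\langle\Pi Y,Y'\rangle$ is unbiased for $\|\Pi P\|^2$, where $\|\cdot\|$ is the Frobenius norm. We choose
$$\widehat\Pi\in\arg\max_\Pi\ \langle\Pi Y,Y'\rangle, \tag{1}$$
breaking ties uniformly at random. The matrices $Y$ and $Y'$ will be averages over the first and last $T$ graphs, respectively.

### 2.3 Blocking the vertices

A block of $s$ similar columns behaves like one column with $s$ times as many replicates. We first build such blocks on a small subgraph. We then use them to find rows similar to vertex 1. A cheap screening step separates rows that differ greatly on a few blocks.

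### 2.4 Main algorithm

**Algorithm 1.** The input is a large integer $K$. Put $\lambda=\lceil\log^2K\rceil$. If $T>K^2$, replace $T$ by $K^2$. The vertex sets below are disjoint.

1. *Column blocks.*
   - If $T\le K^{3/2}$, put $s=\lceil KT^{-2/3}\rceil$ and $m=\lambda sK$. Read all bits between $m$ rows and $m$ columns, the columns including vertex 2. Apply (1) to pairs of partitions with block sizes in $[2s,4s]$, and keep the column partition. In each column block $J$, choose a random subset $J^\circ$ of size $s$.
   - If $T>K^{3/2}$, put $s=1$. Take $20K^2$ columns, including vertex 2, as singleton blocks $J=J^\circ$.

   Let $M$ be the number of column blocks, $\tau=sT$ and $r=\lceil K^2/\tau\rceil$.

2. *Screening.* Take $a=\lambda rK$ new rows, including vertex 1. For each $h=1,2,4,\ldots\le\tau$, choose $\min\{M,\lceil K^2/h\rceil\}$ column blocks at random. For every row $i$ and chosen block $J$, average $h$ randomly chosen bits among the $G_k[i,j]$ with $k\le T$ and $j\in J^\circ$. Call two rows *compatible* if, for every $h$, their corresponding averages differ by at most $3\sqrt{\lambda/h}$.

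3. *Row blocks.* Choose $r$ column blocks at random. Form $a\times r$ matrices $Y,Y'$ by averaging over $J^\circ$ and over each half of the graphs. Apply (1) to partitions into blocks of at least $2r$ pairwise compatible rows. If there is no such partition, return $1/2$.

4. *Estimate.* Let $I_*$ and $J_*$ be the blocks containing vertices 1 and 2. Return the average of $G_k[i,j]$ over $k>T$, $i\in I_*\setminus\{1\}$ and $j\in J_*^\circ$.

Random subsets are uniform and drawn without replacement. They are conditioned on the event $\mathcal E$ that $J_*$ is not chosen in Step 3 and that column 2 belongs to no set $J^\circ$ used in Steps 2 and 3. The missing link is therefore never probed.

## 3 Local blockmodel approximation: Theory of estimation

In each theorem, $C$ depends only on $L$ and $\delta$, the error $\epsilon$ is sufficiently small in terms of $L$ and $\delta$, and $T\ge1$ is arbitrary. Complete proofs are in the appendices.

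### 3.1 Accuracy of the procedure

**Theorem 1.** *If $n\ge\epsilon^{-2}\log^C(1/\epsilon)$, then Algorithm 1 with a suitable $K$ makes at most $N^*(\epsilon,T)\log^C(1/\epsilon)$ probes and has $\mathrm{MSE}\le\epsilon^2$ for every $w\in\mathcal W$.*

### 3.2 A lower bound for adaptive procedures

**Theorem 2.** *For every $n\ge2$ and every procedure making at most $N^*(\epsilon,T)/\log^C(1/\epsilon)$ probes, some $L$-Lipschitz graphon gives $\mathrm{MAE}>\epsilon$.*

Since $\mathrm{MAE}^2\le\mathrm{MSE}$, the two theorems match for both losses.

*Outline of the proof.* We use a tapered random blockmodel with about $1/\epsilon$ types of vertices. A procedure could profit by collecting vertices of one type, so we show that its probes stay spread among the types.

There are two steps. While the probes are spread, the answers say almost nothing about a lightly probed vertex. While that is true, the next probe is unlikely to destroy the spread. Heavily probed vertices need separate treatment, because a procedure really can discover pairs of them with equal type.

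### 3.3 The need for adaptivity

**Theorem 3.** *Suppose a procedure chooses all its probes before seeing any answer, and makes at most $\min\{\epsilon^{-4},\epsilon^{-5}/T\}/\log^C(1/\epsilon)$ of them. Then, for every $n\ge2$, some $L$-Lipschitz graphon gives $\mathrm{MAE}>\epsilon$.*

For $T\le1/\epsilon$, the whole saving of $T^{1/3}$ in Theorem 1 thus depends on adaptivity.

## 4 Concluding remarks

We determined, up to logarithms, the number of probes needed to estimate one link probability from replicated graphs. The lower bound applies to every local implementation of SBA, whatever its neighborhoods and tuning. Algorithm 1 establishes the probe count but is not practical, because (1) is an exhaustive search, and we report no experiments. The logarithmic factors and the best probe count in polynomial time remain open.

## A Proofs for Section 3.1

In all appendices $K$ is large and $\lambda=\lceil\log^2K\rceil$. We write $A\lesssim B$ for $A\le B\log^CK$, with $C$ depending only on $L$ and $\delta$. "With high probability" means with failure probability $K^{-\omega(1)}$. Such failures contribute negligibly to bounded errors. The Hoeffding and Chernoff bounds also hold for sampling without replacement (Hoeffding, 1963).

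**Lemma 1.** *Let $Y,Y'$ have mean $P$ and independent entries, each an average of $\tau$ independent bits. Let $\mathcal P$ be a fixed family of orthogonal projections of rank at most $D$, and put $\ell=\log|\mathcal P|+\lambda$. With high probability, for every subfamily of $\mathcal P$, its maximizer $\widehat\Pi$ in (1) and each of its members $\Pi$ satisfy*
$$\|P-\widehat\Pi P\|^2\le C\big(\|P-\Pi P\|^2+(\sqrt{D\ell}+\ell)/\tau\big).$$

*Proof.* Put $E=Y-P$ and $E'=Y'-P$. Up to a term not depending on $\Pi$, the score is
$$-\|P-\Pi P\|^2-\langle P-\Pi P,E+E'\rangle+\langle\Pi E,E'\rangle .$$
By Hoeffding's inequality, with high probability the following hold for all $\Pi\in\mathcal P$:

- The second term is at most $C\|P-\Pi P\|\sqrt{\ell/\tau}$ in absolute value.
- Using a $1/2$-net of the unit sphere in the range of $\Pi$, we have $\|\Pi E\|\le C\sqrt{(D+\ell)/\tau}$.
- Conditioning on $E$, the third term is at most $C\|\Pi E\|\sqrt{\ell/\tau}$ in absolute value.

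Compare the scores of $\widehat\Pi$ and $\Pi$, and use $xy\le x^2/2+y^2/2$. ∎

**Proof of Theorem 1.** We have $\tau\le K^2$ and $2r\le M$. Given the column partition, $\mathcal E$ has probability at least $1/4$. For singleton blocks this holds because at most $5K^2$ blocks are chosen in total. Conditioning on $\mathcal E$ therefore multiplies expected squared biases by at most 4. We bound these biases without the conditioning, allowing the link $(1,2)$ to be read. The columns are then exchangeable, and so are the rows of Step 2.

Split the Lipschitz intervals into *bins* of length between $1/K$ and $2/K$. Put
$$f_i(J)=s^{-1}\sum_{j\in J^\circ}w(u_i,u_j).$$
We use the following inequality, valid for vectors $v_j$ and any $c$:
$$|J|^{-1}\sum_{j,j'\in J}\|v_j-v_{j'}\|^2\le2\sum_{j\in J}\|v_j-c\|^2. \tag{2}$$

*Column bias.* There is none for singleton blocks. Otherwise, with high probability each bin contains at least $2s$ of the rows and $2s$ of the columns of Step 1. Some admissible pair of partitions then refines the bins. Lemma 1, with $D\lesssim K^2$, $\ell\lesssim m$ and $T$ bits per entry, gives
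$$\frac{\|P-\widehat\Pi P\|^2}{m^2}\lesssim\frac1{K^2}+\frac{K}{Tm^{3/2}}+\frac1{Tm}\lesssim\frac1{K^2}.$$
Comparing the integral over each bin with the rows in that bin gives
$$\int_0^1(w(x,u_j)-w(x,u_{j'}))^2dx\lesssim K^{-2}+\|P_{\cdot j}-P_{\cdot j'}\|^2/m .$$
The label $u_1$ is independent of Step 1. Jensen's inequality, exchangeability and (2) now yield
$$\mathbb E(w(u_1,u_2)-f_1(J_*))^2\lesssim K^{-2}. \tag{3}$$

*Row bias.* With high probability, every screening average is within $\sqrt{\lambda/h}$ of $f_i(J)$. Rows in the same bin are then compatible, and with high probability each bin has at least $2r$ rows. Let $P$ now be the mean matrix of Step 3. Lemma 1, with $D\le a$ and $\ell\lesssim a$, gives
$$\|P-\widehat\Pi P\|^2/(ar)\lesssim K^{-2}+1/(\tau r)\lesssim K^{-2}.$$

Fix two rows and put $\Delta(J)=|f_i(J)-f_{i'}(J)|$. Suppose that $\Delta>5\sqrt{\lambda/h}$ on more than a fraction $\lambda h/K^2$ of the blocks. Then screening selects such a block with probability at least $1-e^{-\lambda}$, and the rows are incompatible.

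For compatible rows, each range $25\lambda/h<\Delta^2\le50\lambda/h$ thus contributes at most $50\lambda^2/K^2$ to the average of $\Delta^2$. These ranges cover all values above $50\lambda/\tau$. By Chernoff's bound, the average of $\min\{\Delta^2,50\lambda/\tau\}$ is at most twice its average over the blocks of Step 3, plus $C\lambda^2/(\tau r)$. Hence, with high probability, all compatible pairs satisfy
$$M^{-1}\sum_J(f_i(J)-f_{i'}(J))^2\lesssim K^{-2}+\|P_{i\cdot}-P_{i'\cdot}\|^2/r .$$
Each column block contains at most a fraction $2/M$ of the columns. Exchangeability and (2) give
$$\mathbb E\Big(f_1(J_*)-\frac1{|I_*|-1}\sum_{i\in I_*\setminus\{1\}}f_i(J_*)\Big)^2\lesssim K^{-2}. \tag{4}$$

*Variance and cost.* On $\mathcal E$, Step 4 averages at least $r\tau\ge K^2$ unread bits. Together with (3) and (4), this gives $\mathrm{MSE}\lesssim K^{-2}$.

Step 1 costs $\lesssim K^4T^{-1/3}$ probes when $T\le K^{3/2}$, and nothing otherwise. The other steps cost $\lesssim aK^2\lesssim K^5/\tau$. The total is $\lesssim N^*(1/K,T)$, on $\lesssim K^2$ vertices. Take $K$ to be $1/\epsilon$ times a large power of $\log(1/\epsilon)$. ∎

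## B Proofs for Section 3.2

Apart from $K$, $\lambda$ and $\lesssim$, the notation here is independent of Appendix A.

### B.1 The prior

Put $\gamma=\min\{L,1\}/(8K)$ and cut $[0,1]$ into quarters. Split the first quarter into $K$ equal intervals, the *row types* $1,\dots,K$. The second quarter is row type 0. The last two quarters define *column types* in the same way.

On each interval of nonzero type, let $\sigma$ run from 0 to 1 to $-1$ to 0 with slope $\pm16K$. Elsewhere put $\sigma=0$. Draw independent $B_{ab}\sim\mathrm{Uniform}[-1,1]$. For $x$ of row type $a\ge1$ and $y$ of column type $b\ge1$, put
$$w(x,y)=\tfrac12\big(1+\gamma\,\sigma(x)\sigma(y)B_{ab}\big),$$
and put $w=1/2$ elsewhere. This graphon is $L$-Lipschitz.

**Proposition 1.** *There are constants $c,C_0>0$ with the following property. Put $\Gamma=\log^{C_0}K$. Under this prior, every procedure with at most $N$ probes has $\mathrm{MAE}\ge c/K$ in each of these cases:*

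- *(I) $T\le K^2/\Gamma$ and $N\le\min\{K^4T^{-1/3},K^5/T\}/\Gamma$;*
- *(II) $N\le K^3/\Gamma$.*

Together the cases cover every $N\le N^*(1/K,T)/(2\Gamma^2)$. Theorem 2 follows with $K=\lfloor c/(2\epsilon)\rfloor$. We choose $C_0$ last, and the constants in $\lesssim$ do not depend on it.

*Reductions.* Reveal whether each vertex has a row type or a column type, and call it a row or a column accordingly. Condition on vertex 1 being a row and vertex 2 a column, which has probability $1/4$. Bits that do not go from a row to a column are fair coins. We may therefore assume that the procedure is deterministic, probes only from rows to columns, and never repeats a probe.

Rename vertices, and the bits of each pair, in order of first use. There are then at most $N+1$ rows, $N+1$ columns and $K^{O(1)}$ possible probes.

The types $z_v$ are independent. Each is 0 with probability $1/2$, and takes each other value with probability $1/(2K)$. Given $z$, the *variables* are the $B_{ab}$ and the $\sigma_v=\sigma(u_v)$ with $z_v\ne0$. They are independent and uniform on $[-1,1]$.

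A probe $e$ from a row $i$ of type $a\ge1$ to a column $j$ of type $b\ge1$ lies in *block* $(a,b)$ and in *cell* $b$. It *contains* the variables $\sigma_i,\sigma_j,B_{ab}$. Its answer $X_e\in\{\pm1\}$ has mean $\gamma\mu_e$, where $\mu_e=\sigma_i\sigma_jB_{ab}$. The variables of cell $b$ are the $\sigma_j$ of its columns and all $B_{ab}$.

*Masses.* Give each probe mass $1/(2T)$, so that each pair carries mass at most 1. Put
$$p=\frac N{2T},\quad\theta=2T\gamma^2,\quad s=\max\Big\{1,\frac{\sqrt p}K\Big\},\quad d_*=\frac{10^4p}K,\quad\kappa=\frac{\theta^2sp}K .$$
Direct substitution gives
$$\kappa\le1/\Gamma\ \text{ and }\ \theta s^2\le1/\Gamma\quad\text{in case (I)},\qquad\theta d_*\lesssim1/\Gamma\quad\text{in case (II)}. \tag{5}$$

At a given time, $d_v$ is the mass of the probes at $v$. A vertex is *heavy* if $d_v>d_*$ and *light* otherwise. At most $10^{-4}K$ rows, and as many columns, ever become heavy.

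A probe is *late* at an endpoint if that endpoint is heavy just after the probe, and *early* there otherwise. We regard these two marks as part of the probe. Let $\mathcal S_t$ be the set of the first $t$ marked probes, and let $\mathcal F_t$ be generated by their answers. Note that $\mathcal S_t$ is determined by $\mathcal F_{t-1}$.

### B.2 Expanding posterior means

In B.2 and B.3 the types $z$ are fixed. The arguments allow the procedure to be stopped by a rule depending on $z$. They also allow one row variable to be frozen at a constant, provided we never expand in it.

Put $q=\lceil\log^4K\rceil$ and $Z_e=X_e/(1+\gamma X_e\mu_e)$. Given the variables and the past, $Z_e$ has mean zero, and $|Z_e|\le2$.

A *term* $(H,g)$ consists of a sequence $H$ of distinct marked probes and a polynomial $g$ in the variables. We require that $|g|\le1$ and that $g$ is even or odd in each variable. The value of the term at time $t$ is
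$$\gamma^{|H|}g\prod_{e\in H}Z_e\cdot\mathbf 1\{H\subset\mathcal S_t\}.$$

**Lemma 2 (expansion).** *Suppose $g$ is odd in a variable $\xi$. Condition on $\mathcal F_t$ and on any variables other than $\xi$. Then $(H,g)$ has the same conditional mean as a sum of terms $(Hf,g_f)$, one for each marked probe $f\notin H$ containing $\xi$. The parity of $g_f$ differs from that of $g$ exactly in the three variables of $f$.*

*Proof.* Put $g^+=\int_\xi^1g\,d\xi$. It is even in $\xi$, vanishes at $\xi=\pm1$, and satisfies $|g^+|\le1$. The posterior density is proportional to $\prod_{e\in\mathcal S_t}(1+\gamma X_e\mu_e)$, and the $Z_e$ cancel the factors with $e\in H$. Let $F$ be the remaining product. Integration by parts gives $\int gF\,d\xi=\int g^+\,\partial_\xi F\,d\xi$. The product rule gives the claim with $g_f=g^+\mu_f/\xi$. ∎

Suppose $g$ is even in the block variables involved. A *double step* from a vertex with an odd variable expands in that variable, adding a probe $e$. It then expands in the block variable of $e$, adding a probe $f$ in the same block. The block variables are then even again.

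Write $Y\prec W$ if $\|\max_t|Y_t|/\sqrt{W_t}\|_q\lesssim1$, with $0/0=0$. We often use that a maximum of at most $e^q$ random variables has $L^q$ norm at most $e$ times the largest individual norm.

**Lemma 3.** *Let $Y$ be a martingale with $Y_0=0$, and let $[Y]_t$ be the sum of its squared increments. Let $W$ be predictable and nondecreasing, with positive values in at most $e^q$ fixed dyadic intervals. Suppose $Y_t=0$ whenever $W_t=0$. Then the $L^q$ norms of $\max_t|Y_t|/\sqrt{W_t}$ and $\max_t\sqrt{[Y]_t/W_t}$ are within a factor $Cq$ of each other.*

*Proof.* By the inequalities of Burkholder (1988) and Doob, $\|\max_t|Y_t|\|_q$ and $\|[Y]^{1/2}\|_q$ are within a factor $Cq$ of each other. Apply this at the last time that $W_t\le2^{k+1}$, which is a stopping time by predictability. Divide by $2^{k/2}$ and maximize over $k$. ∎

A *family* is a fixed set of terms with nonempty sequences of length at most $q$, none of which equals or is a prefix of another. Let $U_t$ be its total value. Its *weight* is
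$$W_t=\sum_{H\subset\mathcal S_t}(q^4\gamma^2)^{|H|}.$$
Thus each probe contributes a factor $q^4\theta$ times its mass.

**Lemma 4.** *Every family satisfies $\|\max_t|U_t|/\sqrt{W_t}\|_q\le2$.*

*Proof.* Condition on the variables. First suppose that all sequences have length $k$, and put $V_t=\gamma^{2k}\#\{H\subset\mathcal S_t\}$. We show by induction that
$$\big\|\max_t|U_t|/\sqrt{V_t}\big\|_q\le(Cq^{3/2})^k.$$
The case $k=0$, with a single empty sequence, is trivial.

Let $U^{e,l}$ and $V^{e,l}$ come from the terms with $e$ in position $l$, after deleting $e$. If probe $t$ is $e$, then
$$U_t-U_{t-1}=\gamma Z_e\sum_lU^{e,l}_{t-1},\qquad V_t-V_{t-1}=\gamma^2\sum_lV^{e,l}_{t-1}.$$
So $U$ is a martingale and $[U]_t\le4k\rho^2V_t$, where $\rho=\max_{e,l,t}|U_t^{e,l}|/\sqrt{V_t^{e,l}}$. Lemma 3 completes the induction.

For a general family, the terms of length $k$ contribute at most $(Cq^{-1/2})^k\le2^{-k}$ to the required norm. Sum over $k$. ∎

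*Guessing.* Some expansions will depend on the heavy vertices of one or two types. We define them for every fixed guess of at most $\lambda$ vertices per type. There are at most $e^q$ guesses, so Lemma 4 holds for all of them at once, with an extra factor $e$. Every guess gives the same conditional mean, and the correct guess is determined by $z$ and $\mathcal F_t$. We may therefore evaluate weights at the correct guess.

### B.3 Spread probes

Let $m(v,b)$ be the mass between a vertex $v$ and the vertices of type $b\ge1$ on the other side. In case (I), let $D_t$ be the event that the following hold at all times up to $t$, for all nonzero types on both sides:

- (S1) Each type has at most $\lambda$ heavy vertices.
- (S2) The sum of $d_v$ over the light vertices of a type is at most $\lambda d_*$.
- (S3) The mass between any vertex $v$ and the light vertices of a type is at most $\lambda(1+d_v/K)$.
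- (S4) In each block, the mass between light rows and light columns is at most $\lambda^3s^2$.

In case (II), let $D_t$ be the sure event. In both cases, $D_t$ is preserved when a vertex's type is changed to 0.

Assume case (I) and $D_t$. For a column type $b$, put $d(b)=\sum_{j:z_j=b}d_j$ and $\beta_b=s^2+d(b)/K$. Then:

- (a) $m(v,b)\lesssim1+d_v/K$, by (S1) and (S3). For light $v$ this is $\lesssim s^2$.
- (b) In each block, the probes early at both ends have mass $\lesssim s^2$. This follows from (S4), (S1), and (a) applied to each heavy vertex at the last time it was light.
- (c) In block $(a,b)$, the probes not late at their row have mass $\lesssim\beta_b$, by (a), (b) and (S1).
- (d) Between a given column and a given row type, the probes late at their row have mass at most $\lambda$. The same holds with rows and columns exchanged.

For a column $j$ of type $b$, define the nondecreasing process
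$$\omega_t(j)=\mathbf 1\{j\text{ heavy}\}+\theta^2\min\{d_j,d_*\}\beta_b .$$
Since $\theta^2p/K\le1/s$, conditions (S1) and (S2) give
$$\sum_{j:z_j=b}\omega_t(j)\lesssim\beta_b/s. \tag{6}$$

We cannot guess the heavy columns of all cells at once. The next lemma guesses one cell at a time and joins the cells by conditional independence.

Declare each cell *open* or *closed*. Let $\mathcal G_t$ be generated by $\mathcal F_t$, the row variables and the variables of the open cells.

**Lemma 5.** *In case (I), stop the procedure before any probe that would violate $D_t$. Consider a family in which each term $(H,g)$ has a designated column $j$ in a closed cell $b$, and:*

- *$H$ consists of at most two probes in open cells, followed by at most four in cell $b$, including one at $j$;*
- *$g$ involves no variable of another closed cell;*
- *among the variables of cell $b$, $g$ is odd in $\sigma_j$ and in at most three other column variables, and even in the rest.*

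*Then $\bar U_t=\mathbb E[U_t\mid\mathcal G_t]$ satisfies $\bar U\prec\bar W$, where $\bar W_t=\sum_{H\subset\mathcal S_t}\gamma^{2|H|}\omega_t(j)$.*

*Proof. One cell.* Let $\bar U^b$ and $\bar W^b$ come from the terms designated in cell $b$. Guess the set $R$ of heavy columns of this cell.

For each term, let $O$ be the set of other odd columns of the cell, and start a walk at $j$. If the current column is in $R$, stop. Otherwise take a double step $(e,f)$, and let $j'$ be the column of $f$. If $f$ is late at its row and $j'\notin O$, then $j'$ is odd, and we continue from $j'$. Otherwise stop. Allow at most $k_0=\lceil6\log_2K\rceil$ double steps.

Evaluate at time $t$ with the correct guess. Let $M_k(j)$ be the largest factor by which a walk from $j$, with $k$ double steps remaining, multiplies the weight. It equals 1 if $j$ is heavy or $k=0$. Let $A_k$ be the sum of $M_k(j)$ over the light columns of the cell. For light $j$, properties (c) and (d) give
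$$M_k(j)\le q^8\theta^2d_j\,(\chi\beta_b+\lambda A_{k-1})$$
for some $\chi\lesssim1$. By (5), $q^8\theta^2\lambda^2d_*\le1/2$ when $C_0$ is large. So (S2) gives $A_k\le\chi\beta_b+A_{k-1}/2$.

Since $A_0\le N+1\le K^5$, we obtain $A_{k_0-1}\lesssim\beta_b$, and hence $M_{k_0}(j)\lesssim\omega_t(j)$. Lemmas 2 and 4, guessing, and Doob's inequality give $\bar U^b\prec\bar W^b$.

*All cells.* The processes $\bar U$ and $\bar U^b$ are $\mathcal G_t$-martingales. By Lemma 3, $[\bar U^b]^{1/2}\prec\bar W^b$.

Given $\mathcal G_t$, the closed cells are independent, and the law of a closed cell changes only when that cell is probed. Thus a probe in a closed cell $b$ changes $\bar U$ by exactly the increment of $\bar U^b$. These probes contribute at most $\sum_b[\bar U^b]_t$ to $[\bar U]_t$.

A probe $e$ in an open cell changes $\bar U$ by $\gamma Z_e\sum_{l\le2}\bar U^{e,l}_{t-1}$, with the deletion notation of Lemma 4. Probes touching type 0 do not change $\bar U$.

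Now induct on the largest number of open probes in a term, which gives $\bar U^{e,l}\prec\bar W^{e,l}$. Since $\omega$ is nondecreasing, the quantities $\gamma^2\bar W^{e,l}$ at the open probes made up to time $t$ sum to at most $\bar W_t$. Therefore $[\bar U]^{1/2}\prec\bar W$, and Lemma 3 finishes the proof. ∎

### B.4 Light vertices hide their types

Fix $z$ and a vertex $v$ of type $a\ge1$, and freeze $\sigma_v=x$. Stop the procedure before any probe that would violate $D_t$ or make $v$ heavy. Let $\mathbb P_x$ be the law of the resulting transcript. Let $S_x$ be its score, the derivative in $x$ of the log-likelihood.

**Lemma 6.** *In both cases, $\|S_x\|_q\le1/10$ under $\mathbb P_x$, for every $x\in[-1,1]$.*

*Proof.* By symmetry, let $v$ be a row. Then $S_x$ is the conditional mean, given the transcript, of
$$\sum_{e=(v,j)}\gamma Z_e\,\sigma_jB_{az_j},$$
where the sum is over probes to columns of nonzero type. This family has weight $\lesssim\theta d_*$. Lemma 4 and (5) settle case (II).

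In case (I), expand each term in its block variable. This adds a probe $f=(i',j')$ in the block $(a,b)$ of $e$. Note that
$$\Sigma:=\sum_b\min\{1,m(v,b)\}\,\frac{\beta_b}s\le s\min\{K,d_*\}+\frac p{sK}\lesssim\frac p{sK}.$$
We divide the pairs $(e,f)$ into four classes.

*Class 1: $j'=j$.* Each pair of vertices carries mass at most 1. By (S1) and (S2), the weight is
$$\lesssim\theta^2\sum_{i':z_{i'}=a}\min\{d_v,d_{i'}\}\lesssim\theta^2p/K\le\kappa.$$

In the remaining classes $j'\ne j$, so both columns are odd.

*Class 2: $f$ is early at both ends.* Use Lemma 5 with all cells closed and with $j$ designated. By (b) and (6), the weight is $\lesssim\theta^2s^2\Sigma\lesssim\kappa$.

*Class 3: $f$ is late at its row.* Designate $j'$ instead. By (d), (6) and (a), the weight is
$$\lesssim\theta^2\sum_bm(v,b)\beta_b/s\lesssim\theta^2s^2\Sigma\lesssim\kappa.$$

*Class 4: $f$ is late only at its column.* Guess the set $R$ of heavy rows of type $a$. By (d), the terms with $i'\in R\cup\{v\}$ have weight $\lesssim\theta^2d_v\lesssim\kappa$.

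Any other row $i'$ is light and odd. By (d) and (a), the pairs arriving at it have weight
$$c_{i'}\lesssim\theta^2\min\{p/K,\ s^2d_{i'}\}.$$
Take a double step from $i'$, adding $e'=(i',l)$ and $f'=(i'',l')$ in a block $(a,b')$. If $f'$ is not late at its row, or if $l'\in\{j,j',l\}$, keep the term and use Lemma 4. Otherwise designate the odd column $l'$ and use Lemma 5.

Here we must choose the open cells. Terms with $b=b'$ are treated with all cells closed. Group the other terms by the first binary digit at which $b$ and $b'$ differ, and by its value in $b$. For each of these $O(\log K)$ groups, open the cells having that value in that digit.

By (c), (d), (6) and (a), the double step and the designation together multiply the weight by
$$\lesssim\theta^2\sum_{b'}m(i',b')\beta_{b'}\lesssim\theta^2\Big(s^2d_{i'}+\Big(1+\frac{d_{i'}}K\Big)\frac pK\Big)\lesssim\theta^2\Big(s^2d_{i'}+\frac pK\Big).$$
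Multiply by $c_{i'}$ and sum over the light rows of type $a$. By (S2), the total is
$$\lesssim\theta^4s^2\frac pK\sum_{i'}d_{i'}\lesssim\kappa^2.$$

Conditional expectation contracts $L^q$, so $\|S_x\|_q\lesssim\sqrt\kappa$. This is at most $1/10$ when $C_0$ is large. ∎

From now on the types are random again.

**Lemma 7.** *Let $F\in[0,1]$ be a function of the first $t$ answers and of the types other than $z_v$. Suppose $F=0$ unless $v$ is light at time $t$. Then, for $a\ge1$,*
$$\mathbb E[F\,\mathbf 1\{z_v=a\}\mathbf 1_{D_t}]\le\frac4K\,\mathbb E[F\,\mathbf 1_{D_t}]+2e^{-q}.$$

*Proof.* Fix $z$ with $z_v=a$. For an event $E$ of the stopped transcript, Lemma 6 and Hölder's inequality give
$$|\partial_x\mathbb P_x(E)|\le\tfrac1{10}\mathbb P_x(E)^{1-1/q}\le\tfrac e{10}\big(\mathbb P_x(E)+e^{-q}\big).$$
Integrating, $\mathbb P_x(E)\le2\mathbb P_0(E)+e^{-q}$.

Setting $x=0$ has the same effect on the answers as replacing $z$ by $z^0$, in which $v$ has type 0. Let $\ell_z$ denote the likelihood of the first $t$ answers given $z$. Let $E$ be the event that $D_t$ holds for $z$, that $v$ is light, and that $\ell_z>4\ell_{z^0}$. Averaging over $x$ gives
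$$\Pr(E\mid z)\le\tfrac12\Pr(E\mid z)+e^{-q},$$
so $\Pr(E\mid z)\le2e^{-q}$.

Outside $E$, use $\ell_z\le4\ell_{z^0}$. The prior probability of $z$ is $1/K$ times that of $z^0$, and replacing $z$ by $z^0$ preserves both $F$ and $D_t$. Summing over types and transcripts proves the claim. ∎

### B.5 The probes stay spread

**Lemma 8.** *In case (I), $\Pr(D_N)=1-o(1)$.*

*Proof.* Write $\eta$ for quantities of size $K^{O(1)}e^{-q}$.

Consider weights $c_v\in[0,1]$ with $\sum_v c_v\le K$, supported on the vertices of one side that are light at time $t$. They may depend on $\mathcal F_t$ and on the types of the other side. Put $Y=\sum_vc_v\mathbf 1\{z_v=a\}$. Apply Lemma 7 with
$$F=c_v\,\mathbf 1\Big\{\sum_{v'\ne v}c_{v'}\mathbf 1\{z_{v'}=a\}\ge y-1\Big\}$$
and sum over $v$. This gives
$$y\Pr(D_t,\,Y\ge y)\le4\Pr(D_t,\,Y\ge y-1)+\eta .$$
Iterating over $y\ge8$,
$$\Pr(D_t,\,Y>\lambda)\le2^{8-\lambda}+\eta. \tag{7}$$

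The masses at time $t+1$ are determined by $\mathcal F_t$. Apply (7) with the following weights on the vertices that are light at time $t+1$:

- For (S2), take $d_v/d_*$.
- For (S3) at a vertex $v'$, take the mass between $v$ and $v'$, divided by $1+d_{v'}/K$.
- For (S4), give each column its mass to the light rows of the given type, divided by $\lambda^2s^2$. On $D_t$, conditions (S2) and (S3) make these weights admissible. Replace them by zero whenever they are not admissible.

For (S1), fix a type $a$, say of rows. Let $A_k$ be the event that, for some $t$, $D_t$ holds and probe $t+1$ creates the $k$-th heavy row of type $a$. Let $A_0$ be the sure event.

Apply Lemma 7 to the indicator that probe $t+1$ makes $v$ heavy while exactly $k-1$ rows of type $a$ are already heavy. Sum over $t$ and $v$. At most $10^{-4}K$ rows ever become heavy, so
$$\Pr(A_k)\le\tfrac14\Pr(A_{k-1})+\eta.$$
Hence $\Pr(A_{\lambda+1})\le4^{-\lambda}+\eta$.

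A union bound over $K^{O(1)}$ times and conditions completes the proof. ∎

### B.6 Proof of Proposition 1

Write $w(u_1,u_2)=(1+\gamma\mu_*)/2$. If $z_1$ and $z_2$ are both nonzero, then $\mu_*=\sigma_1\sigma_2B_{z_1z_2}$. Otherwise $\mu_*=0$. Thus $\mathbb E\mu_*^2=1/108$.

Put $\bar\mu=\mathbb E[\mu_*\mid z,\mathcal F_N]$. It suffices to prove that
$$\mathbb E\bar\mu^2\le0.003. \tag{8}$$
Indeed, every estimate $\widehat\mu$, clipped to $[-1,1]$, then satisfies
$$2\,\mathbb E|\widehat\mu-\mu_*|\ge\mathbb E(\widehat\mu-\mu_*)^2\ge1/108-0.003,$$
and so the MAE is at least a constant multiple of $\gamma$.

For nonzero $z_1,z_2$, expand the term $(\emptyset,\mu_*)$ in $B_{z_1z_2}$. This gives one term for each probe $f=(i,j)$ in the target block $(z_1,z_2)$.

*Case (I).* Stop the procedure before it violates $D_t$. By Lemma 8, this changes the transcript with probability $o(1)$. Guess the heavy rows $R$ of type $z_1$ and the heavy columns $R'$ of type $z_2$.

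- If $f$ is late at its row and $j\notin R'\cup\{2\}$, expand once in $\sigma_j$.
- If $f$ is late only at its column and $i\notin R\cup\{1\}$, expand once in $\sigma_i$.
- Keep all other terms.

By (d) and (S2), the expanded terms have weight $\lesssim\theta^2p/K$. By (b), (d) and (S1), the others have weight $\lesssim\theta s^2$. Lemma 4 and (5) give $\mathbb E\bar\mu^2=o(1)$.

*Case (II).* Call a row $v\ne1$ a *twin* if $z_v=z_1\ne0$, and define twins of column 2 in the same way. Since $(1,2)$ is missing, every probe in the target block touches a twin.

Apply Lemma 7 to the indicator that probe $t+1$ touches the light row $v$ and that $z_1=a$. Sum over $t$, $v$ and $a$, and do the same for columns. The expected number of probes at light twins is at most $8N/K+K^{O(1)}e^{-q}$.

Now restrict the indicator to probes that make $v$ heavy. The same sum shows that some twin becomes heavy with probability at most $8\cdot10^{-4}+o(1)$.

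By Markov's inequality, the target block therefore has mass at most $d_*$ with probability at least $0.998$. On this event the expansion has weight $\lesssim\theta d_*\lesssim1/\Gamma$. Lemma 4 gives (8). ∎

## C Proofs for Section 3.3

**Proof of Theorem 3.** Use the prior and reductions of Appendix B. The probes are now independent of the types. Expand $\mu_*$ in its block variable, adding a probe $f=(i,j)\ne(1,2)$. If $i=1$, expand once more in $\sigma_j$. If $j=2$, expand once more in $\sigma_i$. Keep the other terms.

A probe with $i\ne1$ and $j\ne2$ lies in the target block with probability at most $K^{-2}$. These probes contribute expected weight $\lesssim\theta p/K^2$.

A column $j\ne2$ has the same nonzero type as column 2 with probability at most $1/K$, and the pair $(1,j)$ carries mass at most 1. The probes at row 1 therefore contribute expected weight
$$\lesssim\theta^2\sum_jd_j/K\le\theta^2p/K.$$
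The same bound holds for the probes at column 2. Lemma 4 gives
$$\mathbb E\bar\mu^2\lesssim N/K^4+NT/K^5 .$$

Thus (8) holds whenever $N\le\min\{K^4,K^5/T\}/\log^CK$ with $C$ large. As in B.6, the MAE is then at least $c/K$. Take $K=\lfloor c/(2\epsilon)\rfloor$. ∎
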